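\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Linear Rates and Long Transients of Preconditioned Alternating
Minimization for Half Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Geman--Reynolds form of the truncated quadratic model, we study how long
the preconditioned alternating minimization of Deng, Ben Ayed and Sun can run
before its asymptotic rate appears. We prove that every sequence eventually
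converges at least as fast as the worst-case rate of the inner linear solver,
for the isotropic and anisotropic models and for the forward and symmetric
difference schemes. Nevertheless, for three of these four discretizations, the
worst-case number of iterations needed to reach a residual $\eps$ is of exact
order $1/\eps$, already for denoising a $3\times4$ image. For the fourth it is
$O(\log(1/\eps))$. Removing the proximal terms gives finite termination, but no
polynomial bound. With the isotropic symmetric scheme and a forward operator
arbitrarily close to the identity, the classical alternation can take
$2^{N/36}$ iterations on $N$ pixels.
\end{abstract}

\section{Introduction}

This paper aims to determine the worst-case behaviour of alternating
minimization for the truncated quadratic model, or weak membrane \cite{BZ}. We
focus on its Geman--Reynolds form $L(u,b)$ \cite{GR}, in which the image $u$ is
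coupled to a line process $b$ that switches off the smoothing across edges.
Alternating between a linear system for $u$ and a pointwise update of $b$ is a
standard approach to edge-preserving restoration \cite{CBAB}. The same lifting
is used for clipped losses in regression and control \cite{BAB}.

The available rates are mostly asymptotic. For convex potentials we refer to
\cite{NN}. In the nonconvex case, rates follow from the Kurdyka--\L ojasiewicz
(KL) exponent when it is known; see \cite{ABRS} and, for recent developments,
\cite{BMMS}. The truncated quadratic energy without the line process has exponent
$1/2$ \cite{DS,LP}. Concerning iteration counts, energy descent gives a residual
$\eps$ within $O(\eps^{-2})$ steps, an order that is attained over general classes
of differences of convex functions \cite{AKZ}. Much more is true for iterative
hard thresholding, where Lu \cite{Lu} bounded the number of support changes by a
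multiple of the initial energy gap. On the other hand, the $k$-means alternation
can take exponential time \cite{Va}.

We now turn to the framework of Deng, Ben Ayed and Sun \cite{DBS}, which for this
model reads
\begin{subequations}\label{eq:pam}
\begin{align}
u^{k+1}&=\argmin_u\ L(u,b^k)+\tfrac12\|u-u^k\|_{M_k}^2,\\
b^{k+1}&\in\argmin_b\ L(u^{k+1},b)+\tfrac\kappa2\|b-b^k\|^2 .
\end{align}
\end{subequations}
They choose $M_k$ so that the first step consists of finitely many symmetric
red-black Gauss--Seidel (SRBGS) sweeps. They prove convergence for several half
quadratic models, and a local linear rate for the anisotropic Geman--Yang model.
They also compare a forward difference scheme (NFFD) with a symmetric one (SFFD),
and report better reconstructions with the latter. This suggests a question.
\emph{Does \eqref{eq:pam} converge linearly for each of these discretizations,
and if so, how long can it take before the linear rate sets in?}

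Our answer has three parts. First, every sequence eventually converges with the
contraction factor of the inner linear solver, without any nondegeneracy
assumption (Theorem \ref{thm:linear}). For SRBGS denoising this factor is bounded
away from $1$ independently of the data and the image size. Second, we determine
whether this behaviour is uniform over bounded data at a fixed image size
(Theorem \ref{thm:prox}). It is uniform for the anisotropic NFFD scheme. For the
other three schemes the worst-case iteration count is $\Theta(1/\eps)$, for every
number of sweeps and all positive proximal parameters. Third, without proximal
terms, the isotropic SFFD scheme can need exponentially many iterations in the
number of pixels, although every linear subproblem is well conditioned (Theorem
\ref{thm:exp}). For any $\theta<1$ it can need $\eps^{-\theta}$ iterations on only
$O(\log(1/\eps))$ pixels. The two lower bounds are the main results. We know of
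no earlier superpolynomial lower bound for half quadratic alternation.

Two ingredients are borrowed. The $O(1/\eps)$ upper bound applies Yomdin's
argument for near-critical values \cite{Yo}. The counter in Section
\ref{sec:plain} is a variant of the symmetric threshold networks with exponential
transients of Goles and Olivos \cite{GO}, with additional estimates that allow us
to realize it in an image.

The paper is arranged in the following way. Section \ref{sec:models} introduces
the models and two known tools. Section \ref{sec:linear} proves the linear rate.
Sections \ref{sec:prox} and \ref{sec:plain} treat the complexity with and without
proximal terms, and Section \ref{sec:end} concludes with a discussion.

\section{Truncated quadratic models and finite difference schemes}
\label{sec:models}

Let $u\in\R^N$ be an image on a rectangular grid, let $f$ be the data, and let
$A$ be a linear operator with $A^*A\ge\alpha I$, $\alpha>0$. The model is
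\[
F(u)=\tfrac12\|Au-f\|^2+\tfrac12\sum_{p\in\mathcal S}\min(\mu q_p(u),\lambda),
\qquad \lambda,\mu>0,
\]
where the quadratic form $q_p$ measures the squared gradient at the site $p$. Let
$\nabla_i^+$ and $\widetilde\nabla_i^-$ be the forward and backward differences
in direction $i$, with differences across the boundary set to zero. In the
\emph{anisotropic} models a site is a pair $p=(x,i)$ of a pixel and a direction,
and
\begin{equation}\label{eq:q}
q_p(u)=(\nabla_i^+u)_x^2\quad\text{(NFFD)},\qquad
q_p(u)=\tfrac12(\nabla_i^+u)_x^2+\tfrac12(\widetilde\nabla_i^-u)_x^2
\quad\text{(SFFD)}.
\end{equation}
In the \emph{isotropic} models a site is a pixel, and \eqref{eq:q} is summed over
$i=1,2$. After rescaling the grey values we may assume $\lambda=\mu$, and we do so
henceforth. Then $F(u)=\min_bL(u,b)$ with
\begin{equation}\label{eq:L}
L(u,b)=\tfrac12\|Au-f\|^2+\frac\mu2\sum_{p}\big(b_p(q_p(u)-1)+1\big),
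\qquad b\in[0,1]^{\mathcal S}.
\end{equation}
We have $\partial_uL(u,b)=T(b)u-A^*f$, where the symmetric matrix $T(b)$ satisfies
\[
\langle T(b)v,v\rangle=\|Av\|^2+\mu\sum_pb_pq_p(v),\qquad
\alpha I\le T(b)\le(\|A\|^2+8\mu)I .
\]
For SFFD, the weight of an edge in $T(b)$ is $\mu$ times the mean of $b$ at its
two ends. This is the symmetric stencil of \cite{We} used in
\cite[Section 5.1]{DBS}. We measure stationarity by the residual
\[
r(u,b)=\Big(\|\partial_uL(u,b)\|^2+
\dist\big(-\partial_bL(u,b),\mathcal N(b)\big)^2\Big)^{1/2},
\]
where $\mathcal N(b)$ is the normal cone of the cube at $b$. This is the distance
from $0$ to the subdifferential that appears in the KL inequality.

\begin{remark}
In \cite{DBS}, SFFD is introduced as a stencil for the $u$-step. We always pair
it with the $b$-step of the same energy \eqref{eq:L}. If $b$ is instead updated
from forward differences, the iteration can cycle. For three pixels, $A=I$,
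$\mu=1$, $f=(22,0,0)$, exact solves and $\kappa\le1/2$, one obtains
\[
b=(0,1,1)\ \to\ u=(16,4,2)\ \to\ b=(0,0,1)\ \to\ u=f\ \to\ b=(0,1,1).
\]
\end{remark}

We will need the following two known results.

\begin{theorem}[\cite{Yo}, {\cite[Chapter 4]{YC}}]\label{thm:yomdin}
Let $Y$ be a subset of a ball of radius $R$ in $\R^d$, defined by at most $D$
polynomial inequalities of degree at most $D$. There is $C=C(d,D,R)$ such that $Y$
has at most $C$ connected components, and any two points of one component are
joined in $Y$ by a curve of length at most $C$.
\end{theorem}

\begin{theorem}[Center manifold theorem \cite{Sh}]\label{thm:center}
Let $\Psi$ be a smooth local diffeomorphism with a fixed point $z$. Let $E^c$ be
the sum of the generalized eigenspaces of $\Psi'(z)$ for the eigenvalues of
modulus one. There is a $C^1$ manifold through $z$, with tangent space $E^c$ at
$z$, which contains all fixed points near $z$ and whose points near $z$ are mapped
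into it by $\Psi$.
\end{theorem}

\section{Preconditioned framework and linear convergence}\label{sec:linear}

Let $M_k=M(b^k)$, where $M(b)\ge0$ is symmetric and smooth in $b$. Then
\eqref{eq:pam} becomes
\begin{subequations}\label{eq:alg}
\begin{align}
u^{k+1}&=u^k-\big(T(b^k)+M(b^k)\big)^{-1}\partial_uL(u^k,b^k),\label{eq:ustep}\\
b_p^{k+1}&=\mathcal P_{[0,1]}\Big(b_p^k-\frac{\mu}{2\kappa}
\big(q_p(u^{k+1})-1\big)\Big).\label{eq:bstep}
\end{align}
\end{subequations}
For $\kappa=0$, \eqref{eq:bstep} means that $b_p^{k+1}=1$ if $q_p(u^{k+1})\le1$ and
$b_p^{k+1}=0$ otherwise. We speak of the \emph{proximal algorithm} if $M(b)>0$ for
all $b$ and $\kappa>0$, which is the setting of \cite{DBS}. We speak of the
\emph{plain algorithm} if $M=0$ and $\kappa=0$. Write $L^k=L(u^k,b^k)$ and
$r^k=r(u^k,b^k)$. The contraction factor of the inner solver in the energy norm is
\[
\varrho=\max_b\big\|I-(T(b)+M(b))^{-1}T(b)\big\|_{T(b)}
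\le\frac{\gamma}{\alpha+\gamma}<1,\qquad \gamma=\max_b\|M(b)\| .
\]

\begin{remark}
Let $A=I$ and $\eta>0$, and split $T(b)+\eta I=D-E-E^*$ into its diagonal and
triangular parts. One SRBGS sweep corresponds to $M(b)=\eta I+ED^{-1}E^*$, and
further sweeps decrease $M(b)$ while keeping $M(b)\ge\eta I$; compare
\cite[Section 3]{DBS}. These matrices are smooth in $b$. The symmetric matrix
$ED^{-1}E^*$ has nonnegative entries and row sums at most $4\mu$. Hence
$\varrho\le(\eta+4\mu)/(1+\eta+4\mu)$ for every image size.
\end{remark}

We begin with the usual descent estimates \cite{ABRS}.

\begin{lemma}\label{lem:descent}
The iterates of \eqref{eq:alg} satisfy
\begin{equation}\label{eq:descent}
L^k-L^{k+1}\ge\frac\alpha2\|u^{k+1}-u^k\|^2+\frac\kappa2\|b^{k+1}-b^k\|^2 .
\end{equation}
For every $R$ there are $R',c>0$ such that, whenever $\|f\|,\|u^0\|\le R$, we have
$\|u^k\|\le R'$ for all $k$ and, if $\kappa>0$,
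\begin{equation}\label{eq:descent2}
L^k-L^{k+1}\ge c\,(r^{k+1})^2 .
\end{equation}
\end{lemma}
\begin{proof}
With $d=u^{k+1}-u^k$, the $u$-step lowers $L$ by
$\frac12\|d\|_{T(b^k)}^2+\|d\|_{M(b^k)}^2$. Comparing $b^{k+1}$ with $b^k$ in the
$b$-step gives \eqref{eq:descent}. The bound on $u^k$ follows from
$\|Au^k-f\|^2\le2L^0$. The optimality conditions give
\[
\partial_uL(u^{k+1},b^{k+1})=-M(b^k)d+\big(T(b^{k+1})-T(b^k)\big)u^{k+1}
\]
and $-\kappa(b^{k+1}-b^k)\in\partial_bL(u^{k+1},b^{k+1})+\mathcal N(b^{k+1})$. Thus
$r^{k+1}\le C(\|d\|+\|b^{k+1}-b^k\|)$, and \eqref{eq:descent2} follows.
\end{proof}

The linear rate needs no KL analysis. It comes from the fact that $L$ is affine
in $b$.

\begin{theorem}\label{thm:linear}
Consider any of the four schemes, with $M\ge0$, $\kappa\ge0$, and arbitrary data
and initial values. Let $L^\infty=\lim_kL^k$. Then
\begin{equation}\label{eq:rate}
L^{k+1}-L^\infty\le\varrho^2(L^k-L^\infty)\qquad\text{for all sufficiently large }k.
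\end{equation}
The sequence $u^k$ converges with error $O(\varrho^k)$. If $\kappa>0$, the same
holds for $b^k$, and $r^k=O(\varrho^k)$. If $M=0$, then $u^k$ is eventually
constant.
\end{theorem}
\begin{proof}
Let $\underline L^k=\min_uL(u,b^k)$. We claim that $\underline L^k\le L^\infty$ for
all large $k$. Otherwise there is a subsequence with $\underline L^{k_j}>L^\infty$
and $(u^{k_j},b^{k_j})\to(\bar u,\bar b)$. Then $L(\bar u,\bar b)=L^\infty$, and by
\eqref{eq:descent} we have $u^{k_j-i}\to\bar u$ for every fixed $i$.

Suppose $q_p(\bar u)>1+d$ with $d>0$, and fix an integer $i>2\kappa/(\mu d)$. For
large $j$, each of the last $i$ updates leading to $b_p^{k_j}$ either returns $0$
or lowers $b_p$ by more than $1/i$. Hence $b_p^{k_j}=0=\bar b_p$. In the same way,
$b_p^{k_j}=1=\bar b_p$ for large $j$ if $q_p(\bar u)<1$. The remaining coordinates
of $b$ do not affect $L(\bar u,\cdot)$. Thus
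$\underline L^{k_j}\le L(\bar u,b^{k_j})=L^\infty$, a contradiction.

The difference $L(u,b^k)-\underline L^k$ is half the squared $T(b^k)$-distance
from $u$ to the minimizer. Therefore
\[
L^{k+1}\le L(u^{k+1},b^k)\le\varrho^2L^k+(1-\varrho^2)\underline L^k ,
\]
and the claim gives \eqref{eq:rate}. The other statements follow from
\eqref{eq:descent} and \eqref{eq:descent2} by summing geometric series.
\end{proof}

\section{Global complexity of the proximal algorithm}\label{sec:prox}

In this section we fix the image size, $A$, $\mu$, $M(\cdot)>0$ and $\kappa>0$.
Constants may depend on these and on $R$, but not on the data or the initial
values. We study
\[
K_R(\eps)=\sup\big\{\#\{k\ge0:r^k>\eps\}\ :\
\|f\|,\|u^0\|\le R,\ b^0\in[0,1]^{\mathcal S}\big\}.
\]

\subsection{Upper bounds}

\begin{lemma}\label{lem:upper}
As $\eps\to0$, we have $K_R(\eps)=O(1/\eps)$ for all four schemes, and
$K_R(\eps)=O(\log(1/\eps))$ for the anisotropic NFFD scheme.
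\end{lemma}
\begin{proof}
Let $\|f\|\le R$ and $s>0$. For a closed face of the cube with free coordinates
$\Gamma$, put
\[
Y=\{(u,b):\ \|u\|\le R',\ b\text{ in the face},\
\|\partial_uL\|^2+\|\partial_{b_\Gamma}L\|^2\le s^2\}.
\]
An iterate with $r^k\le s$ belongs to the set $Y$ of the smallest face containing
$b^k$. Along a curve in $Y$, the energy changes by at most $s$ times the length.
By Theorem \ref{thm:yomdin}, the values $L^k$ with $r^k\le s$ thus lie in at most
$C$ intervals of length $Cs$.

For the anisotropic NFFD scheme the length improves to $Cs^2$ for small $s$. Here
$q_p=t_p^2$ with a linear functional $t_p$. If $(u,b)\in Y$, there are signs
$\sigma_p=\pm1$ with $|t_p(u)-\sigma_p|\le2s/\mu$ for $p\in\Gamma$. There are only
finitely many pairs $(\Gamma,\sigma)$. Hence, for $s$ at most some $s_0>0$, the
affine space
\[
V=\{v:\ t_p(v)=\sigma_p\text{ for }p\in\Gamma\}
\]
is nonempty and contains a point $u'$ with $\|u'-u\|\le Cs$. The number
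$L_V=\min_{v\in V}L(v,b)$ is the same for all $b$ in the face. Since
$\|\partial_uL(u,b)\|\le s$,
\[
L(u,b)-\frac{s^2}{2\alpha}\le\min_vL(v,b)\le L_V\le L(u',b)\le L(u,b)+Cs^2 .
\]
So $L(u,b)$ is within $Cs^2$ of one of boundedly many numbers $L_V$.

By \eqref{eq:descent2}, the values $L^k$ with $k\ge1$ and $s/2<r^k\le s$ are at
least $cs^2/4$ apart. For $s\le s_0$ there are thus $O(1/s)$ such indices in
general, and $O(1)$ for the anisotropic NFFD scheme. At most $1+L^0/(cs_0^2)$
indices have $r^k>s_0$. Summing over $s=2^{-j}s_0>\eps$ proves the lemma.
\end{proof}

\subsection{Degenerate images and the lower bound}

The slow sequences drift along a segment of critical points that is destroyed by
a perturbation of the data. Write $q_p'$ for the gradient of $q_p$. For an image
$\bar u$, let
\[
\Gamma=\{p:q_p(\bar u)=1\},\qquad
Wv=\Big(\frac\mu2\langle q_p'(\bar u),v\rangle\Big)_{p\in\Gamma}.
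\]

\begin{definition}
The image $\bar u$ is \emph{degenerate} if $\ker W^*$ is spanned by one vector
$\beta\ne0$, and the quadratic form $Q=\sum_{p\in\Gamma}\beta_pq_p$ satisfies
$Q(v_0)\neq0$ for some $v_0\in\ker W$.
\end{definition}

For such an image $Q'(\bar u)=0$, and so $\sum_p\beta_p=Q(\bar u)=0$. It follows
that
\begin{equation}\label{eq:Q}
\sum_{p\in\Gamma}\beta_p(q_p(u)-1)=Q(u-\bar u)\qquad\text{for all }u.
\end{equation}

\begin{lemma}\label{lem:examples}
On every grid with at least three rows and four columns, the isotropic NFFD
scheme and both SFFD schemes have a degenerate image.
\end{lemma}
\begin{proof}
We prescribe a few pixels and choose the others generically, so that no
$q_p(\bar u)$ depending on a free pixel equals $1$. Let $e_{ij}$ be the unit image
at the pixel $(i,j)$.

For SFFD, put
\[
\begin{pmatrix}0&0&\sqrt2&\sqrt2\\ *&0&\sqrt2&*\end{pmatrix}
\]
in the upper left corner, where $*$ is free. Then $\Gamma$ consists of the sites
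at $(1,2)$ and $(1,3)$, taken in the horizontal direction in the anisotropic
case. Both gradients equal $\sqrt2(e_{13}-e_{12})$. Hence $\beta=(1,-1)$, and
$v_0=e_{11}\in\ker W$ has $Q(v_0)=1/2$.

For the isotropic NFFD scheme, put
\[
\begin{pmatrix}*&h&2h\\ h&0&2h+1\\ 2h&2h+1&2h+2\end{pmatrix},
\qquad h=1/\sqrt2,
\]
in the lower right corner, and index the pixels within this block. Then $\Gamma$
consists of $(2,1)$, $(3,1)$, $(3,2)$ and their transposes. At the first three
sites, $\frac12q_p'(\bar u)$ equals
\[
h(e_{31}-e_{22}),\qquad e_{32}-e_{31},\qquad e_{33}-e_{32},
\]
and the other three vectors are obtained by transposition. Up to factors, these
are the edge vectors of a cycle of length six. They satisfy exactly one linear
relation, $\beta=(\sqrt2,1,1,-\sqrt2,-1,-1)$. None of them involves $e_{21}$, so
$v_0=e_{21}\in\ker W$, and $Q(v_0)=2\sqrt2$.
\end{proof}

Fix a degenerate image $\bar u$. Let $\bar b_p$ be $1$, $\frac12$ or $0$ according
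as $q_p(\bar u)$ is less than, equal to or greater than $1$. Write $T=T(\bar b)$
and $M=M(\bar b)$, and take the data
\[
f_\delta=A(A^*A)^{-1}T(\bar u+\delta v_0).
\]
For $b$ equal to $\bar b$ outside $\Gamma$, we then have
\begin{equation}\label{eq:grad}
\partial_uL(u,b)=T(b)(u-\bar u)+W^*(b_\Gamma-\bar b_\Gamma)-\delta Tv_0 .
\end{equation}
For small $\delta$ and near $(\bar u,\bar b)$, the algorithm leaves these outside
coordinates fixed, and the projection is inactive on $\Gamma$. One iteration is
therefore a smooth map $\Psi_\delta$ of $z=(u,b_\Gamma)$. By \eqref{eq:grad}, the
points $(\bar u,\bar b_\Gamma+t\beta)$ with small $t$ are fixed by $\Psi_0$. Put
$\bar z=(\bar u,\bar b_\Gamma)$.

\begin{lemma}\label{lem:spectrum}
The matrix $\Psi_0'(\bar z)$ is invertible. Its only eigenvalue of modulus one is
$1$, which is algebraically simple with eigenvector $(0,\beta)$.
\end{lemma}
\begin{proof}
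Linearizing \eqref{eq:alg} gives $\Psi_0'(\bar z)=I-P^{-1}H$, where
\[
H=\begin{pmatrix}T&W^*\\W&0\end{pmatrix},\qquad
P=\begin{pmatrix}T+M&0\\W&\kappa I\end{pmatrix}.
\]
The matrix $P-H$ is block triangular with diagonal blocks $M$ and $\kappa I$,
which gives invertibility.

Let $y$ be a complex eigenvector with eigenvalue $\zeta\ne1$, $|\zeta|=1$. Then
$Hy=(1-\zeta)Py$. Since $y^*Hy$ is real and $2\operatorname{Re}(1-\zeta)^{-1}=1$, we
get $y^*(P+P^*-H)y=0$. This is impossible, because
$P+P^*-H=\Diag[T+2M,2\kappa I]$ is positive definite.

If $H(v,\beta')=0$, then $Wv=0$ and
$\langle Tv,v\rangle=-\langle\beta',Wv\rangle=0$. So $\ker H$ is spanned by
$y_0=(0,\beta)$. A Jordan block would give a vector $y_1$ with $Hy_1=Py_0$, and then
$\kappa\|\beta\|^2=\langle y_0,Py_0\rangle=\langle Hy_0,y_1\rangle=0$, a
contradiction.
\end{proof}

\begin{theorem}\label{thm:prox}
Consider the proximal algorithm on a grid with at least three rows and four
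columns, with any injective $A$.
\begin{enumerate}
\item[(i)] For the anisotropic NFFD scheme, $K_R(\eps)=O(\log(1/\eps))$ for every $R$.
\item[(ii)] For the other three schemes, $K_R(\eps)=\Theta(1/\eps)$ for every large
$R$. More precisely, there is $c>0$ such that for every small $\eps$ some data and
initial values with $\|f\|,\|u^0\|\le R$ give $r^k>\eps$ for all $0\le k\le c/\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:upper}, only the lower bound remains. Take $\bar u$ from Lemma
\ref{lem:examples} and $R>\max(\|\bar u\|,\|f_0\|)$. Apply Theorem \ref{thm:center}
to the map $(z,\delta)\mapsto(\Psi_\delta(z),\delta)$ at $(\bar z,0)$. By Lemma
\ref{lem:spectrum}, its center space has dimension two and meets $\{\delta=0\}$ in
the line spanned by $(0,\beta)$. Hence
\[
s=\langle\beta,b_\Gamma-\bar b_\Gamma\rangle\quad\text{and}\quad\delta
\]
are local $C^1$ coordinates on the center manifold. The manifold contains the
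segment of fixed points of $\Psi_0$, so $u=\bar u$ on its slice $\delta=0$.
Consequently, on the manifold near $(\bar z,0)$,
\begin{equation}\label{eq:close}
\|u-\bar u\|\le C|\delta| .
\end{equation}
By \eqref{eq:bstep}, \eqref{eq:Q} and \eqref{eq:close}, one iteration on the
manifold changes $s$ by
\begin{equation}\label{eq:drift}
|s^{k+1}-s^k|=\frac{\mu}{2\kappa}\,|Q(u^{k+1}-\bar u)|\le C_1\delta^2 .
\end{equation}

We claim that there are $c_1,s_1>0$ such that $r\ge c_1\delta^2$ at all points of
the manifold with $|s|\le s_1$ and $0<\delta\le s_1$. Otherwise there are points
$(u_j,b_j,\delta_j)\to(\bar u,\bar b,0)$ on it with residual $o(\delta_j^2)$. By
\eqref{eq:close} we may assume that $v_j=(u_j-\bar u)/\delta_j$ converges to some
$v$. The coordinates in $\Gamma$ are interior, so
\[
q_p(u_j)-1=\delta_j\langle q_p'(\bar u),v_j\rangle+\delta_j^2q_p(v_j)
=o(\delta_j^2),\qquad p\in\Gamma .
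\]
This gives $Wv=0$ and, by \eqref{eq:Q}, $Q(v)=0$. Now take the inner product of
\eqref{eq:grad} with $v-v_0\in\ker W$, divide by $\delta_j$, and pass to the limit.
We obtain $\langle T(v-v_0),v-v_0\rangle=0$. Thus $v=v_0$, contradicting
$Q(v_0)\ne0$.

Decrease $s_1$ so that local invariance and \eqref{eq:drift} apply in this
region. Choose $\delta=(2\eps/c_1)^{1/2}$ and start on the manifold at $s=0$. By
\eqref{eq:drift}, the sequence stays in $|s|\le s_1$ for all
$k\le s_1/(C_1\delta^2)$, and $r^k\ge2\eps$ for these $k$.
\end{proof}

\section{Global complexity of the plain algorithm}\label{sec:plain}

The drift \eqref{eq:drift} uses fractional values of $b$, which the plain
algorithm never produces. We now show that the plain algorithm can be slow for a
different reason. We first build a counter from threshold nodes and then realize
it in an image.

\subsection{A well conditioned counter}

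For a symmetric $n\times n$ matrix $J$ and thresholds $\vartheta\in\R^n$, call
$\varphi(\xi)=J\xi-\vartheta$ the \emph{field} of the state $\xi\in\{0,1\}^n$. Consider
the iteration
\begin{equation}\label{eq:net}
\xi^0=0,\qquad \xi_i^{k+1}=1\iff\varphi_i(\xi^k)>0 .
\end{equation}
Node $i$ is \emph{on} if $\xi_i=1$. Put $\widehat J_{ij}=J_{ij}/\sqrt{J_{ii}J_{jj}}$.

\begin{lemma}\label{lem:counter}
Let $m,\ell\ge1$ and $B\ge100m$ be integers, and let $n=3m\ell$ and
$\tau_\ell=3((m+1)^\ell-1)$. There are a symmetric integer matrix $J$ and
$\vartheta\in(\mathbb Z+\frac12)^n$ such that
\begin{enumerate}
\item[(i)] each of $B^2,B^4,\dots,B^{2\ell}$ occurs $3m$ times on the diagonal of
$J$, and $\|\widehat J-I\|\le25m/B$;
\item[(ii)] $\xi^k=\one$ if and only if $k\ge\tau_\ell$;
\item[(iii)] $0<|\varphi_i(\xi^k)|\le2J_{ii}$ and $\varphi_i(\one)\le2J_{ii}-1$ for
all $i$ and $k$.
\end{enumerate}
\end{lemma}
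\begin{proof}
We start from the empty network, with $\tau_0=0$, and add one level at a time.
Suppose levels $1,\dots,j-1$ have been built, with $n_0$ \emph{old} nodes. For an
old node $i$ let $\phi_i=\varphi_i(\one)$, which is positive by (ii). By (iii),
\[
X:=1+\sum_{i\text{ old}}(2\phi_i+1)\le1+12m\sum_{l=1}^{j-1}B^{2l}\le13mB^{2j-2}.
\]
Level $j$ is a chain
$\mathsf T_1,\mathsf R_1,\mathsf C_1,\dots,\mathsf T_m,\mathsf R_m,\mathsf C_m$ of
test, reset and cancel nodes, each with diagonal entry $B^{2j}$. The other new
entries are given below and by symmetry, and all remaining ones are zero.
\[
\begin{array}{c|c|c|c}
\text{node}&\text{coupling to old node }i&\text{coupling to predecessor}
&\text{threshold}\\ \hline
\mathsf T_1&1&\text{none}&n_0-\frac12\\
\mathsf T_s,\ s\ge2&1&1&n_0+\frac12\\
\mathsf R_s&-(2\phi_i+1)&X&\frac12\\
\mathsf C_s&2\phi_i&X&X-\frac12
\end{array}
\]
All fields lie in $\mathbb Z+\frac12$, so they never vanish. Apart from its diagonal
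term, the field of a new node has modulus at most $3X\le B^{2j}-1$. Thus the new
nodes satisfy (iii), and a new node that is on stays on. The table also shows
that a new node other than $\mathsf T_1$ stays off as long as its neighbours in
the chain are off.

Suppose that at some time exactly the first $s-1$ triples are on and all old
nodes are off. The three couplings of a triple to an old node sum to zero. The
old nodes therefore follow their original sequence, and are first all on after
$\tau_{j-1}$ steps. If $s\le m$, this is the first moment at which the field of
$\mathsf T_s$ is positive. The next three steps are as follows.
\begin{enumerate}
\item $\mathsf T_s$ turns on. The old fields become $\phi_i+1>0$, and the field of
$\mathsf R_s$ becomes $\frac12$.
\item $\mathsf R_s$ turns on. The old fields become $-\phi_i<0$, and the field of
$\mathsf C_s$ becomes positive.
\item $\mathsf C_s$ turns on, and all old nodes turn off.
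\end{enumerate}
This is the initial situation with $s+1$ in place of $s$. Hence all nodes are first
on at time $m(\tau_{j-1}+3)+\tau_{j-1}=\tau_j$, and they stay on. This proves (ii).
The only additional values taken by an old field are $\phi_i+1$ and $-\phi_i$, and
its final value is still $\phi_i$. So (iii) is preserved.

Finally, an entry of $J$ between levels $l<j$ has modulus at most $4B^{2l}$, so
the corresponding entry of $\widehat J$ has modulus at most $4B^{l-j}$. Within a
level, a row of $\widehat J$ has at most two nonzero off-diagonal entries, each at
most $13m/B^2$. The absolute row sums of the symmetric matrix $\widehat J-I$ are
thus at most $24m/(B-1)+26m/B^2\le25m/B$.
\end{proof}

\subsection{Realization by the symmetric scheme}

We use the isotropic SFFD scheme with $\lambda=\mu=1$, so that
$q_p(u)=\frac12\sum_{p'}(u_p-u_{p'})^2$, summed over the neighbours $p'$ of the
pixel $p$. The idea is that an edge has weight $\frac12$ whichever one of its two
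ends carries $b=1$. The value $1$ can therefore move between the ends of a steep
edge at an arbitrarily small cost in energy.

Let $0<\omega\le1$ and $B=\lceil100m/\omega\rceil$. Take $J$ and $\vartheta$ from
Lemma \ref{lem:counter} and divide both by $B^{2\ell+2}$. This changes neither
\eqref{eq:net}, nor $\widehat J$, nor the first estimate in (iii). Put
\[
a_i=\sqrt{J_{ii}}\in[B^{-\ell},B^{-1}],\qquad S=\Diag[a],\qquad
c_i=\sqrt{(1-a_i^2)/2},\qquad G=\tfrac15(6\widehat J^{-1}-I).
\]
Then $J=S\widehat JS$. From $\|\widehat J-I\|\le\omega/4$ we get
$\|G-I\|\le2\omega/5$, so $G$ is positive definite.

The image has size $3\times4n$ and consists of $n$ cells side by side. For
$d,x,w\in\R^n$, let $U(d,x,w)$ be the image whose $i$-th cell is
\begin{equation}\label{eq:cell}
\begin{pmatrix}
9&-c_i+t_i^-&c_i+t_i^+&9\\
-c_i&-d_i&d_i&c_i\\
9&-c_i-t_i^-&c_i-t_i^+&9
\end{pmatrix},\qquad t_i^\pm=x_i\pm w_i .
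\end{equation}
Denote its left and right central pixels by $p_i^-$ and $p_i^+$. The $n$ images
$\partial U/\partial w_i$ are orthogonal and have equal norms. Let $A$ have the
matrix $G^{1/2}$ in this basis of their span, and let $A$ be the identity on the
orthogonal complement. Then $A$ is symmetric positive definite and
$\|A-I\|\le\omega$. The data are
\begin{equation}\label{eq:data}
f=A\,U\big(2c,\tfrac54a,w^0\big),\qquad\text{where}\quad
4S\widehat JGw^0=J\one-2\vartheta .
\end{equation}
Since $J\one-2\vartheta=\varphi(\one)+\varphi(0)$, Lemma \ref{lem:counter}(iii)
gives $\|G^{1/2}w^0\|\le2\|a\|$. Also $\|a\|^2\le3m/(B^2-1)<1/2500$. As
$f=U(2c,\frac54a,G^{1/2}w^0)$, we have $\|f\|_\infty=9$.

For $\xi\in\{0,1\}^n$, let $b(\xi)$ equal $\xi_i$ at $p_i^-$, $1-\xi_i$ at $p_i^+$,
and $0$ at all other pixels.

\begin{lemma}\label{lem:simulate}
The plain algorithm started from $b^0=b(0)$ satisfies $b^k=b(\xi^k)$ for all $k$. If
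$\xi^{k+1}\neq\xi^k$, then $r^{k+1}>\frac12B^{-\ell}$.
\end{lemma}
\begin{proof}
Assume $b^k=b(\xi)$ with $\xi=\xi^k$, and let $\sigma=2\xi-\one$. Products of vectors
below are componentwise. In cell $i$, the four edges at the central pixel with
$b=1$ have weight $\frac12$. All other edges have weight zero.

We look for the unique minimizer of $L(\cdot,b^k)$ in the form $u=U(c,x,w)$. At
$p_i^\pm$, the data term contributes $\mp c_i$ to $\partial_uL$ and the central edge
contributes $\pm c_i$. The two vertical edges cancel, and the outer horizontal
edge has zero difference. In the first and last columns of a cell, every
contribution vanishes. The equations at the pixels below $p_i^\pm$ are the
negatives of those above, and the latter read
\[
\big(x-\tfrac54a\big)\pm G(w-w^0)+\tfrac14(\one\mp\sigma)(x-\sigma w)=0 .
\]
Their sum and difference are equivalent to
\[
x=a+\tfrac15\sigma w,\qquad \big(4G+\tfrac45I\big)w=4Gw^0+S\sigma .
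\]
Since $4G+\frac45I=\frac{24}5\widehat J^{-1}$, we obtain from \eqref{eq:data}
\[
Sw=\tfrac5{24}\big(J\one-2\vartheta+J\sigma\big)=\tfrac5{12}\,\varphi(\xi).
\]
This determines $u^{k+1}$. By Lemma \ref{lem:counter}(iii),
$0<|w_i|\le\frac56a_i$. Hence
\[
t_i^\pm=a_i+\big(\tfrac15\sigma_i\pm1\big)w_i\in[0,2a_i].
\]
The number $t_i^+-a_i$ has the sign of $\varphi_i(\xi)$, and $t_i^--a_i$ has the
opposite sign. Moreover,
\[
q_{p_i^\pm}(u^{k+1})=2c_i^2+(t_i^\pm)^2=1+(t_i^\pm)^2-a_i^2 .
\]
So exactly one central pixel receives $b=1$, and it is $p_i^-$ if and only if
$\varphi_i(\xi)>0$. Every other pixel lies on an edge joining a value $9$ to a
value of modulus less than $1$, and receives $b=0$. Thus $b^{k+1}=b(\xi^{k+1})$.

Finally, $\partial_uL(u^{k+1},b^{k+1})=(T(b^{k+1})-T(b^k))u^{k+1}$. If $\xi_i$
changes, the entries of this vector above $p_i^\pm$ have modulus $t_i^\pm/2$. One
of them exceeds $a_i/2\ge\frac12B^{-\ell}$.
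\end{proof}

\begin{theorem}\label{thm:exp}
Consider the plain algorithm for the isotropic SFFD scheme with $\lambda=\mu=1$.
Let $m,\ell\ge1$ be integers and let $0<\omega\le1$. On a grid of $N=36m\ell$ pixels
there are a symmetric positive definite $A$ with $\|A-I\|\le\omega$, data with
$\|f\|_\infty\le9$, and an initial line process such that
\[
b^k\ne b^{k-1}\quad\text{and}\quad r^k>\tfrac12\lceil100m/\omega\rceil^{-\ell}
\qquad\text{for all }1\le k\le3\big((m+1)^\ell-1\big).
\]
In particular, for $m=1$ the line process changes at least $2^{N/36}$ times.
\end{theorem}
\begin{proof}
If $\xi^k=\xi^{k-1}$ for some $1\le k\le\tau_\ell$, then \eqref{eq:net} is constant
from time $k-1$ on, contrary to Lemma \ref{lem:counter}(ii). Now apply Lemma
\ref{lem:simulate}.
\end{proof}

\begin{corollary}\label{cor:eps}
Fix $\theta<1$ and $0<\omega\le1$. For every small $\eps$ there is such an instance
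with $N=O(\log(1/\eps))$ pixels and $r^k>\eps$ for all $1\le k\le\eps^{-\theta}$.
Hence this algorithm has no iteration bound of the form $CN^d\eps^{-\theta}$ with
$\theta<1$, and none that is polynomial in $N$ and $\log(1/\eps)$.
\end{corollary}
\begin{proof}
Choose $m$ so large that $\log(m+1)/\log B>\theta$, where
$B=\lceil100m/\omega\rceil$, and take $\ell=\lfloor\log_B(1/(2\eps))\rfloor$ in
Theorem \ref{thm:exp}. For the last statement, apply the first with an exponent
between $\theta$ and $1$.
\end{proof}

\begin{remark}
The comparisons $q_p\lessgtr1$ in Lemma \ref{lem:simulate} are strict, and Theorem
\ref{thm:exp} involves finitely many of them. Its conclusion therefore persists
on an open set of pairs $(A,f)$. It also persists for the proximal algorithm when
$\gamma$ and $\kappa$ are small enough, depending on the instance.
\end{remark}

\section{Discussion and Conclusions}\label{sec:end}

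We have compared the asymptotic rate of preconditioned alternating minimization
with its worst-case iteration count for the Geman--Reynolds model. The asymptotic
rate is controlled by the inner solver for all four discretizations. The
iteration count is not. With a proximal term on the line process it is of order
$1/\eps$, except for the anisotropic NFFD scheme, and more inner sweeps do not
change this order. Without proximal terms it can be exponential in the number of
pixels.

These are worst-case statements, with specially chosen data and initial values.
The constants in Theorem \ref{thm:prox} depend on the image size. That theorem
includes denoising, whereas Theorem \ref{thm:exp} uses a small nonlocal
perturbation of the identity to couple the cells. We have not decided whether the
exponential bound for the symmetric scheme also holds with $A=I$.

\end{document}
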